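# Tight Sample Complexity Bounds for Learning Probabilistic Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic context-free grammars are often estimated from sentences whose parse trees are not observed. The known sample complexity bounds for this task deteriorate with the length of the sentences, although the number of parameters does not depend on it. We show that this deterioration cannot be avoided and determine its exact order. For grammars of size $s$ and mean sentence length $L\gtrsim\log s$, learning to total variation distance $\varepsilon$ with confidence $1-\delta$ takes $\Theta\big((s\log(sL)+\log(1/\delta))/\varepsilon^2\big)$ sentences. The factor $\log L$ is already needed for one fixed linear grammar with 14 rules. We also identify two ways of removing it when the rules are known. The length can be replaced by a measure of ambiguity. Alternatively, about $s/\varepsilon$ parsed sentences are necessary and sufficient to make the number of raw sentences independent of the length.

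## 1. Introduction

Probabilistic context-free grammars (PCFGs) model the syntax of natural languages and the secondary structure of RNA. In the special case of pair hidden Markov models, they also model alignments of biological sequences (Durbin et al., 1998). A PCFG generates a parse tree, but parse trees are costly to obtain, and the learner usually sees only their yields. We study how many independent sentences are needed to estimate the distribution of an unknown PCFG in total variation distance.

Horning (1969) studied the identification of such grammars in the limit. Abe and Warmuth (1992) gave finite-sample bounds for probabilistic automata, which are polynomial in the length of the strings. The closest work to ours is that of Cohen and Smith (2012). They bound the sample complexity of log-loss minimization over a given grammar, with or without parse trees, under assumptions that include an exponential decay of the probability of long sentences. For weighted automata, covering arguments give generalization bounds that involve the logarithm of the length (Balle and Mohri, 2018), and a similar argument applies to grammars in normal form. To our knowledge, no matching lower bound has been published, and the optimal rate for PCFGs has remained open.

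There are reasons to expect that the length plays no role. Long sentences are sensitive to small changes of the weights, but they also contain many rule applications. When parse trees are observed, these two effects cancel. Without parse trees, however, the weights are in general not identifiable (Hsu et al., 2012). A sentence might then depend on many digits of a weight while revealing almost none of them.

Our first result is that this does happen. The sample complexity of PCFGs of size $s$ and mean length at most $L$ is

$$\Theta\left(\frac{s\log (sL)+\log(1/\delta)}{\varepsilon^2}\right),$$

with universal constants, as soon as $s$ and $L/\log s$ exceed a constant (Theorem 6). The upper bound allows empty rules, unit rules and any alphabet. It is attained by a learner that outputs a grammar of size at most $s$ and does not know $L$. The lower bound uses a grammar in which one weight determines the position of a faint bias inside a long random string. Moving the bias changes the distribution by a constant amount, but one sentence carries only a constant amount of information about its position.

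Our second group of results shows how to avoid the factor $\log L$ when the rules are known. The length may be replaced by the mean number of distinct rule-count vectors among the parses of a sentence (Theorem 3). Moreover, $\tilde O(s/\varepsilon)$ parsed sentences and $\tilde O(s/\varepsilon^2)$ raw sentences suffice with no assumption on the length (Theorem 4). With fewer than $cs/\varepsilon$ parsed sentences, the full factor $\log L$ remains (Theorem 5).

The upper bounds combine classical tools: minimum distance estimation (Yatracos, 1985; Devroye and Lugosi, 2001) and the counting of sign patterns (Goldberg and Jerrum, 1995; Bartlett et al., 1998). The passage from one hard component to a mixture of them is also standard (see Ashtiani et al., 2020). The main new ingredient is the hard component of Section 4.1. All our results concern sample size. Efficient learning is already as hard as learning noisy parities for probabilistic automata (Kearns et al., 1994).

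Section 2 fixes the notation and recalls the tools. Section 3 proves the upper bounds, Section 4 proves that they are tight, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Distances, VC Dimension and Standard Inequalities

The letters $c$ and $C$ denote positive universal constants that may change from line to line. Logarithms are natural. For distributions $p,q$ on a countable set, let $d(p,q)=\frac12\|p-q\|_1$. Recall that $\mathrm{KL}(p\|q)\le\chi^2(p\|q)=\sum_x p(x)^2/q(x)-1$. The empirical distribution of an i.i.d. sample $S$ from $p$ is denoted by $p_S$. For a class of sets $\mathcal A$, let $\|p-q\|_{\mathcal A}=\sup_{A\in\mathcal A}|p(A)-q(A)|$.

We use the following known results.

- **(F1)** (Warren, 1968; Goldberg and Jerrum, 1995.) Any $n\ge v$ real polynomials of degree at most $D\geq 1$ in $v$ variables take at most $(8eDn/v)^v$ sign vectors in $\{-1,0,1\}^n$.
- **(F2)** (Dudley, 1978; Devroye and Lugosi, 2001.) If $\mathcal A$ has VC dimension at most $v\ge1$, then $\mathbb E\sup_{A\in\mathcal A}|\sum_{i\le n}\sigma_i\mathbf 1_A(x_i)|\le C\sqrt{vn}$ for any points $x_i$ and independent uniform signs $\sigma_i$.
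- **(F3)** (Li et al., 2001.) For such a class and $\gamma\le 1/2$, if $|S|\ge C(v\log(1/\gamma)+\log(1/\delta))/\gamma$, then with probability at least $1-\delta$, $|p_S(A)-p(A)|\le(p(A)+\gamma)/4$ for all $A\in\mathcal A$.
- **(F4)** (Haussler, 1995.) If the subgraphs of a class of $[0,1]$-valued functions have VC dimension at most $v\geq1$, then for any distribution $\mu$ and $\gamma\le 1$, every $\gamma$-separated subset in $L^1(\mu)$ has at most $(C/\gamma)^v$ elements.
- **(F5)** (Fano's inequality; see Tsybakov, 2009.) If a test recognizes each of $Q_1,\dots,Q_M$ with probability at least $3/4$, then $\max_i\mathrm{KL}(Q_i\|Q_0)\ge\frac34\log M-\log2$ for every distribution $Q_0$.

We apply (F1) together with the following observation. Suppose that a class cuts at most $(\Lambda n/v)^v$ subsets out of any $n\ge v$ points, where $\Lambda\ge2$. Then

$$\text{its VC dimension is at most } 2v\log_2(2\Lambda).\tag{1}$$

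Indeed, if $n=xv$ points are shattered and $x\geq 1$, then $2^x\le\Lambda x\le2\Lambda\,2^{x/2}$.

### 2.2. Probabilistic Context-Free Grammars

Let $\Sigma$ be a finite or countable alphabet with at least two letters, and let $\lambda$ be the empty string. A *grammar* $G$ consists of nonterminals, one of which is the start symbol, and finitely many rules $A\to X_1\cdots X_r$. Here $A$ is a nonterminal, $r\ge0$, and each $X_i$ is a letter or a nonterminal. Every nonterminal has at least one rule.

The *size* of $G$ is the sum of $1+r$ over its rules. It bounds the numbers of rules, of nonterminals and of letters used. The grammar is *linear* if each right-hand side contains at most one nonterminal. We call it *strict* if it has no empty rule $A\to\lambda$ and no unit rule $A\to B$. In a strict grammar, a parse tree of $w$ contains at most $2|w|-1$ rule applications.

A *weight vector* $\theta$ gives, for each nonterminal, a probability distribution over its rules. A finite tree $\tau$ that uses each rule $\rho$ exactly $n_\rho(\tau)$ times has weight

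$$\mu_\theta(\tau)=\prod_\rho\theta_\rho^{\,n_\rho(\tau)}.$$

The trees rooted at a given nonterminal have total weight at most 1. Let $p_\theta(w)$ be the total weight of the trees rooted at the start symbol with yield $w$. We call $\theta$ *consistent* if $p_\theta$ sums to 1. In that case $\mu_\theta$ is a distribution over parse trees. Let $\mathcal P(G)$ be the set of the $p_\theta$ with $\theta$ consistent, and let $\mathcal P_s$ be the union of the $\mathcal P(G)$ over all grammars of size at most $s$.

For a strict grammar, let $a_G(w)$ be the number of distinct vectors $(n_\rho(\tau))_\rho$ among the parse trees $\tau$ of $w$. It is at most the number of parse trees and may be much smaller. For example, with the rules $A\to AA$ and $A\to 0$, the string $0^n$ has exponentially many parse trees, but $a_G(0^n)=1$.

The *sample complexity* $N(\mathcal P,L,\varepsilon,\delta)$ is the least $N$ for which some learner has the following property. For every $p\in\mathcal P$ with $\mathbb E_p|w|\le L$, given $N$ independent sentences from $p$, it returns with probability at least $1-\delta$ a distribution $\hat p$ such that $d(\hat p,p)\le\varepsilon$. The learner may be randomized, and $\hat p$ need not belong to $\mathcal P$. We always assume that $L\ge2$ and $\varepsilon,\delta\le1/2$.

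### 2.3. Minimum Distance Estimation

A class $\mathcal A$ *separates $\mathcal P$ up to $\gamma$* if $\|q-q'\|_{\mathcal A}\ge d(q,q')-\gamma$ for all $q,q'\in\mathcal P$. The *Scheffé sets* $\{w:q(w)>q'(w)\}$, for $q,q'\in\mathcal P$, separate $\mathcal P$ up to 0.

Given a sample $S$ of size $N$, the *minimum distance estimate* is an element $\hat p\in\mathcal P$ that minimizes $\|\hat p-p_S\|_{\mathcal A}$ to within $1/N$. Its guarantee goes back to Yatracos (1985).

**Proposition 1.** *If $\mathcal A$ separates $\mathcal P$ up to $\gamma$, then for every distribution $p$,*

$$d(\hat p,p)\le3\inf_{q\in\mathcal P}d(q,p)+2\|p_S-p\|_{\mathcal A}+\gamma+1/N.$$

*Proof.* For any $q\in\mathcal P$,

$$d(\hat p,q)\le\|\hat p-p_S\|_{\mathcal A}+\|q-p_S\|_{\mathcal A}+\gamma\le2\|q-p_S\|_{\mathcal A}+\gamma+1/N.$$

It remains to use $\|q-p_S\|_{\mathcal A}\le d(q,p)+\|p_S-p\|_{\mathcal A}$ and $d(\hat p,p)\le d(\hat p,q)+d(q,p)$. ∎

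## 3. Upper Bounds on the Sample Complexity

The Scheffé sets of a grammar can have infinite VC dimension on $\Sigma^*$, as follows from Section 4. We therefore use a deviation bound in which one moment of the target takes the place of a maximal length.

**Theorem 1.** *Let $\kappa:\Sigma^*\to[0,\infty)$ and $v,\Lambda\ge2$. Suppose that for every $\ell\ge1$, the restriction of $\mathcal A$ to $\{\kappa\le\ell\}$ has VC dimension at most $v\log(\Lambda\ell)$. If $\mathbb E_p\kappa\le L$ and $|S|=N$, then with probability at least $1-\delta$,*

$$\|p_S-p\|_{\mathcal A}\le C\sqrt{\frac{v\log(\Lambda L)+\log(1/\delta)}N}.$$

*Proof.* Let $E_0=\{\kappa\le L\}$ and $E_j=\{2^{j-1}L<\kappa\le2^jL\}$ for $j\ge1$. By Markov's inequality, $p(E_j)\le2^{1-j}$. Let $N_j$ be the number of sample points in $E_j$. We symmetrize, split the sum according to the $E_j$, and apply (F2) to each part. Together with Jensen's inequality, this gives

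$$\mathbb E\|p_S-p\|_{\mathcal A}\le\frac CN\sum_{j\ge0}\mathbb E\sqrt{N_j\,v\log(2^j\Lambda L)}\le C\sum_{j\ge0}\sqrt{\frac{2^{1-j}\,v\,(j+1)\log(\Lambda L)}N}.$$

The right-hand side is at most $C\sqrt{v\log(\Lambda L)/N}$. Changing one sample point changes $\|p_S-p\|_{\mathcal A}$ by at most $1/N$, so McDiarmid's inequality completes the proof. ∎

Section 3.1 applies this theorem to the length and Section 3.2 to the ambiguity. Section 3.3 treats samples in which some sentences are parsed.

### 3.1. Bound in Terms of the Mean Length

With empty or unit rules, a sentence may have infinitely many parse trees, and $p_\theta(w)$ need not be a polynomial in $\theta$. We follow the usual elimination of such rules (see Stolcke, 1995), and treat the probabilities of the empty string as additional variables.

Let $p_A(w)$ be the total weight of the trees with root $A$ and yield $w$, and let $\nu_A=p_A(\lambda)$. Let $V(\theta)$ be the set of nonterminals $A$ such that $p_A(w)>0$ for some $w\ne\lambda$.

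**Lemma 1.** *Let $G$ have size at most $s$ and let $V$ be a set of nonterminals. There are polynomials $\Delta$ and $F_w$, $w\neq\lambda$, in the variables $(\theta,\nu)$, with $\deg\Delta\le s^2$ and $\deg F_w\le(2|w|-1)s^2$, such that whenever $V(\theta)=V$,*

$$\Delta>0\quad\text{and}\quad p_\theta(w)=F_w/\Delta^{2|w|-1}.$$

*Proof.* For a letter $x$, put $p_x(w)=\mathbf 1_{w=x}$ and $\nu_x=0$. For $A,B\in V$, define

$$U[A,B]=\sum_{\rho:\,A\to X_1\cdots X_r}\theta_\rho\sum_{i:\,X_i=B}\ \prod_{j\ne i}\nu_{X_j}.$$

Let $w\ne\lambda$ and $x(w)=(p_A(w))_{A\in V}$. In a tree with yield $w$, the nonterminal nodes whose yield is all of $w$ form a path starting at the root. If the tree has positive weight, their labels lie in $V$. Summing over the length of this path gives

$$x(w)=\sum_{j\ge0}U^jb(w),\qquad b_A(w)=\sum_{\rho:\,A\to X_1\cdots X_r}\theta_\rho\sum_{w=w_1\cdots w_r}\ \prod_ip_{X_i}(w_i),$$

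where the inner sum excludes the factorizations in which a nonterminal receives all of $w$.

The series converges, so its tail $U^jx(w)$ tends to 0. Each $B\in V$ has $x_B(w)>0$ for some $w$, and $U$ is nonnegative. Hence $U^j\to0$. It follows that $\Delta=\det(I-U)>0$ and

$$x(w)=\mathrm{adj}(I-U)\,b(w)/\Delta.$$

The entries of $U$ have degree at most $s$. Thus $\Delta$ has degree at most $s^2$, and the entries of the adjugate have degree at most $s^2-s$.

We show by induction on $|w|$ that the entries of $\Delta^{2|w|-1}x(w)$ are given by polynomials of degree at most $(2|w|-1)s^2$. A term of $b_A(w)$ in which a nonterminal outside $V$ receives a nonempty string is zero. Every other nonzero term is a monomial of degree at most $s$ in $(\theta,\nu)$, multiplied by factors $x_B(w_i)$ with $0<|w_i|<|w|$. Over these factors, $\sum_i(2|w_i|-1)\le2|w|-2$. So $\Delta^{2|w|-2}b_A(w)$ is a polynomial of degree at most $s+(2|w|-2)s^2$. Multiplying by the adjugate completes the induction.

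Finally, $F_w$ is the entry indexed by the start symbol, or 0 if the start symbol is not in $V$. ∎

**Lemma 2.** *On strings of length at most $\ell$, where $\ell\geq1$, the Scheffé sets have VC dimension*

1. *at most $Cs\log(2\ell)$ for $\mathcal P(G)$, if $G$ is strict and has size at most $s$;*
2. *at most $Cs\log(s|\Sigma|\ell)$ for $\mathcal P_s$, if $\Sigma$ is finite.*

*Proof.* 1. The difference $p_\theta(w)-p_{\theta'}(w)$ is a polynomial of degree at most $2\ell$ in at most $2s$ variables. Apply (F1) and (1).

2\. Name the nonterminals $1,\dots,s$, with start symbol 1. A grammar can be written as a string of at most $s$ symbols in which the left-hand sides are marked. Hence there are at most $(2(2s+|\Sigma|+1))^s$ pairs $(G,V)$.

Fix two such pairs. By Lemma 1, after clearing positive denominators, the sign of $p_\theta(w)-p_{\theta'}(w)$ is that of a polynomial of degree at most $4\ell s^2$ in at most $4s$ variables. This also holds for $w=\lambda$, since $p_\theta(\lambda)$ is one of the variables. The number of subsets cut out of $n\ge4s$ strings is therefore at most

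$$(2(2s+|\Sigma|+1))^{2s}\left(\frac{32e\,\ell s^2n}{4s}\right)^{4s},$$

and (1) applies with $v=4s$. ∎

**Theorem 2.** *Let $p$ be a distribution on $\Sigma^*$ with $\mathbb E_p|w|\le L$. In each case below, a learner that receives $N$ sentences and does not know $L$ returns $\hat p\in\mathcal P$ such that, with probability at least $1-\delta$,*

$$d(\hat p,p)\le3\inf_{q\in\mathcal P}d(q,p)+C\sqrt{\frac{\Gamma+\log(1/\delta)}N}.$$

1. *$\mathcal P=\mathcal P(G)$ for a strict grammar $G$ of size at most $s$, and $\Gamma=s\log L$.*
2. *$\mathcal P=\mathcal P_s$, $\Sigma$ is finite, and $\Gamma=s\log(s|\Sigma|L)$.*
3. *$\mathcal P=\mathcal P_s$, $p\in\mathcal P_s$, $\Sigma$ is arbitrary, and $\Gamma=s\log(sL)$.*

*Proof.* Cases 1 and 2 follow from Proposition 1, Lemma 2 and Theorem 1 with $\kappa(w)=|w|$.

For case 3, let $\Sigma_0$ be the set of letters seen in the first half of the sample. The target uses at most $s$ letters. A union bound over the subsets of these letters shows that, with probability at least $1-\delta/2$,

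$$1-p(\Sigma_0^*)\le m_0:=\min\{1,\ C(s+\log(1/\delta))/N\}.$$

Add two fixed letters to $\Sigma_0$, and replace every letter outside the resulting set by the first of the two. The image $p'$ of $p$ is generated by a grammar of size at most $s$ over at most $s+2$ known letters. It has the same mean length as $p$, and $d(p,p')\le m_0\le\sqrt{m_0}$. Apply case 2 to the image of the second half of the sample. ∎

For comparison with the log-loss setting of Cohen and Smith (2012), we record a bound that also needs only the mean length. Its estimate is a mixture of grammars.

**Proposition 2.** *Let $G$ be strict and of size at most $s$. Given $L$ and $N$ sentences, some learner achieves $\mathbb E\,\mathrm{KL}(p\|\hat p)\le Cs\log(LN)/N$ for all $p\in\mathcal P(G)$ with $\mathbb E_p|w|\le L$.*

*Proof.* Let $p=p_\theta$ and $M=\lceil LN\rceil$. For a nonterminal with $r$ rules, let $\theta'_\rho$ be proportional to the integer $\lceil rM\theta_\rho\rceil$. These integers sum to at most $r(M+1)$. Hence $\theta'_\rho\ge\theta_\rho/(1+1/M)$, and $\theta'$ ranges over a fixed set of at most $(e(M+2))^s$ vectors.

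Complete each $p_{\theta'}$ to a distribution by putting any missing mass on $\lambda$. Since $p_\theta(w)\le(1+1/M)^{2|w|}p_{\theta'}(w)$, we have $\mathrm{KL}(p_\theta\|p_{\theta'})\le2/N$. For a finite family $\mathcal M$, the progressive mixture estimate has risk at most $\min_{q\in\mathcal M}\mathrm{KL}(p\|q)+(\log|\mathcal M|)/N$ (Yang and Barron, 1999). The claim follows. ∎

### 3.2. Bound in Terms of the Ambiguity

The polynomial $p_\theta(w)$ has only $a_G(w)$ monomials, whatever its degree. To use this fact, we replace the Scheffé sets by approximations that are simple in the logarithms of the weights.

**Lemma 3.** *Let $G$ be strict and of size at most $s$, and let $0<\gamma\le1/4$. There is a class $\mathcal A$ that separates $\mathcal P(G)$ up to $2\gamma$ and whose restriction to $\{a_G\le K\}$ has VC dimension at most $Cs\log(2K\log(1/\gamma))$ for every $K\ge1$.*

*Proof.* Given $\theta$ and $\theta'$, let $z$ be the vector of the logarithms of their nonzero coordinates. Once the two supports are fixed,

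$$p_\theta(w)-p_{\theta'}(w)=\sum_i\sigma_ie^{f_i(z)},$$

where the $f_i$ are at most $2a_G(w)$ affine functions and $\sigma_i=\pm1$. If the sum is empty, let $\Phi_w=0$. Otherwise, let $f_*=\max_if_i$, $B=\log(2a_G(w)/\gamma)$ and $D=\lceil e^2B\rceil$. With $T_D$ the Taylor polynomial of degree $D$ of the exponential, put

$$\Phi_w=\sum_{i:\ f_i\ge f_*-B}\sigma_iT_D(f_i-f_*).$$

The class $\mathcal A$ consists of the sets $A_{\theta,\theta'}=\{w:\Phi_w>0\}$.

*Separation.* On $[-B,0]$, the error of $T_D$ is at most $(eB/(D+1))^{D+1}\le e^{-B}$. Each omitted term $e^{f_i-f_*}$ is also at most $e^{-B}$. Therefore

$$\big|\Phi_w-e^{-f_*}(p_\theta(w)-p_{\theta'}(w))\big|\le\gamma.$$

If $A_{\theta,\theta'}$ and the Scheffé set disagree on $w$, it follows that

$$|p_\theta(w)-p_{\theta'}(w)|\le\gamma e^{f_*}\le\gamma(p_\theta(w)+p_{\theta'}(w)).$$

Summing over these strings gives $p_\theta(A_{\theta,\theta'})-p_{\theta'}(A_{\theta,\theta'})\ge d(p_\theta,p_{\theta'})-2\gamma$.

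*VC dimension.* Take $n\ge4s$ strings with $a_G\le K$, and fix one of the at most $4^s$ pairs of supports. Over all these strings, there are at most $8K^2n$ affine functions of the form $f_i-f_j$ or $f_i-f_j+B$. Once their signs are fixed, each $\Phi_w$ is a fixed polynomial in $z$ of degree at most $D_K=\lceil e^2\log(2K/\gamma)\rceil$. Two applications of (F1) bound the number of subsets by

$$4^s\left(\frac{64eK^2n}{2s}\right)^{2s}\left(\frac{8eD_Kn}{2s}\right)^{2s},$$

and (1) applies with $v=4s$. ∎

**Theorem 3.** *Let $G$ be strict and of size at most $s$, and let $p$ satisfy $\mathbb E_p\,a_G(w)\le K$, where $K\ge2$. From*

$$N\ge C\,\frac{s\log\big(K\log(4/\varepsilon)\big)+\log(1/\delta)}{\varepsilon^2}$$

*sentences, one can find $\hat p\in\mathcal P(G)$ such that $d(\hat p,p)\le3\inf_{q\in\mathcal P(G)}d(q,p)+\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Use Lemma 3 with $\gamma=\varepsilon/4$, then Theorem 1 with $\kappa=a_G$, and then Proposition 1. ∎

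No moment of the length is assumed here.

### 3.3. Bound with a Few Parsed Sentences

In this section $G$ is any grammar of size at most $s$. Let $\mathcal T$ be the set of its tree distributions $\mu_\theta$ with $\theta$ consistent.

**Lemma 4.** *For any fixed $b>0$, the sets $\{\tau:\mu(\tau)>b\mu'(\tau)\}$ with $\mu,\mu'\in\mathcal T$ have VC dimension at most $Cs$. So do the sets $\{(\tau,y):\mu(\tau)>y\}$ with $\mu\in\mathcal T$.*

*Proof.* There are at most $4^s$ choices for the supports of the weight vectors. For each choice, the membership of a given point is either constant or decided by an affine inequality in the logarithms of the nonzero weights. Apply (F1) and (1). ∎

In particular, minimum distance estimation over $\mathcal T$ learns from $C(s+\log(1/\delta))/\varepsilon^2$ parse trees, whatever the length. The next theorem shows that most of these trees can be replaced by raw sentences.

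**Theorem 4.** *Let $n_0=C(s\log(1/\varepsilon)+\log(1/\delta))$. There is a learner that, for every consistent $\theta$, receives $\lceil n_0/\varepsilon\rceil$ trees from $\mu_\theta$ and, independently, $\lceil n_0/\varepsilon^2\rceil$ sentences from $p_\theta$, and returns $\hat p\in\mathcal P(G)$ such that $d(\hat p,p_\theta)\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Write $\mu=\mu_\theta$ and $\gamma=\varepsilon/20$. Let $\mu_S$ be the empirical distribution of the trees, and let $\mathcal A$ be the first class of Lemma 4 with $b=4$.

*Step 1: a distribution that nearly dominates the target.* Choose any $\hat\mu\in\mathcal T$ such that $\mu_S(A)\le(5\hat\mu(A)+\gamma)/4$ for all $A\in\mathcal A$. The event in (F3) has probability at least $1-\delta/2$. On this event the choice is possible, because $\mu$ qualifies. For $A=\{\mu>4\hat\mu\}$ we then have

$$3\mu(A)-\gamma\le4\mu_S(A)\le5\hat\mu(A)+\gamma\le\tfrac54\mu(A)+\gamma.$$

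Thus $\mu$ belongs to

$$\mathcal T'=\{\mu'\in\mathcal T:\ \mu'(\{\mu'>4\hat\mu\})\le2\gamma\}.$$

*Step 2: a short list of candidates.* For $\mu'\in\mathcal T'$, let $f_{\mu'}=\min\{1,\mu'/(4\hat\mu)\}$ on the support of $\hat\mu$, and $f_{\mu'}=0$ elsewhere. Then $\|\mu'-4\hat\mu f_{\mu'}\|_1\le2\gamma$. By Lemma 4, the subgraphs of these functions have VC dimension at most $Cs$.

Choose a maximal family $\mathcal T_0\subseteq\mathcal T'$ whose functions are $\gamma$-separated in $L^1(\hat\mu)$. By (F4), $|\mathcal T_0|\le(C/\gamma)^{Cs}$. By maximality, some $\mu_0\in\mathcal T_0$ satisfies $\|\mu-\mu_0\|_1\le2\gamma+4\gamma+2\gamma$. The distribution of the yield under $\mu_0$ is therefore within distance $4\gamma$ of $p_\theta$.

*Step 3: selection.* Use the raw sentences to compute the minimum distance estimate among the yield distributions of $\mathcal T_0$. There are at most $|\mathcal T_0|^2$ Scheffé sets. By Hoeffding's inequality, with probability at least $1-\delta/2$, all their empirical frequencies are within $\gamma$ of their probabilities. Proposition 1 bounds the error by $12\gamma+2\gamma+\gamma\le\varepsilon$. ∎

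## 4. Tightness of the Bounds

### 4.1. A Grammar that Hides a Position

We construct $k$ distributions of mean length $O(k^4)$ that are far from one another and have bounded $\chi^2$ divergence from a common reference. Let $k\ge k_0:=3200^2$ be an integer (the constants are not optimized), and set

$$\alpha=1-k^{-4},\qquad\beta=\frac1{10k},\qquad r=1-4\beta^2.$$

For $x\in[0,1]$, consider the following rules, with their weights in brackets:

$$\begin{aligned}
X&\to0X\ [\alpha^2(1-x)]\ \mid\ 0X0\ [\alpha^2x/2]\ \mid\ 0X1\ [\alpha^2x/2]\ \mid\ 1Y\ [1-\alpha^2],\\
Y&\to Y1\ [r(1+\beta)/2]\ \mid\ Y0\ [r(1-\beta)/2]\ \mid\ 1Z\ [1-r],\\
Z&\to Z0\ [\alpha/2]\ \mid\ Z1\ [\alpha/2]\ \mid\ 1\ [1-\alpha],\\
X'&\to0X'\ [\alpha^2]\ \mid\ 11Z\ [1-\alpha^2].
\end{aligned}$$

For $1\le j\le k$, let $P_j$ be the distribution generated from $X$ when $x=j/k$. Let $R$ be the distribution generated from $X'$.

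Every sentence has a unique decomposition $0^m111\,y_n\cdots y_1$. We identify it with the pair $(m,y)$, and we write the bits $1,0$ of $y$ as signs $+1,-1$. Let $\mathrm{Geo}(u)$ be the law that gives mass $(1-u)u^i$ to each integer $i\ge0$.

Under $P_j$, we have $m\sim\mathrm{Geo}(\alpha^2)$, and $y_1y_2\cdots$ consists of three consecutive parts:

- $D$ uniform signs, where $D\sim\mathrm{Bin}(m,x)$ given $m$;
- a *window* of $W\sim\mathrm{Geo}(r)$ independent signs of mean $\beta$;
- $F\sim\mathrm{Geo}(\alpha)$ uniform signs.

The variables $(m,D)$, $W$ and $F$ are independent, and nothing in the sentence marks the boundaries between the parts. Under $R$, $m$ has the same law and $y$ consists of the third part only. We have

$$\mathbb E D\le\mathbb Em\le k^4/2,\qquad\mathbb EW\le25k^2,\qquad\mathbb EF\le k^4,\qquad\mathbb E(D-mx)^2\le k^4/8.\tag2$$

**Lemma 5.** *For every $j$, $\chi^2(P_j\|R)\le3$.*

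*Proof.* Given $(m,D,W)$, the density of $y$ with respect to its law under $R$ is

$$\mathbf 1_{|y|\ge D+W}\ \alpha^{-(D+W)}\prod_{i=D+1}^{D+W}(1+\beta y_i).$$

Its second moment under $R$ equals $\alpha^{-(D+W)}(1+\beta^2)^W$. We apply Jensen's inequality conditionally on $m$ and use $D\le m$:

$$1+\chi^2(P_j\|R)\le\mathbb E[\alpha^{-m}]\ \mathbb E\left[\Big(\frac{1+\beta^2}\alpha\Big)^W\right]=(1+\alpha)\,\frac{1-r}{1-r(1+\beta^2)/\alpha}.$$

Since $\alpha\ge1-\beta^2$,

$$\frac{r(1+\beta^2)}{\alpha}\le\frac{1-3\beta^2}{1-\beta^2}\le1-2\beta^2.$$

So the geometric series converges, and $1+\chi^2(P_j\|R)\le2\cdot4\beta^2/(2\beta^2)=4$. ∎

**Lemma 6.** *For $j\ne j'$, $d(P_j,P_{j'})\ge1/200$.*

*Proof.* Let $x=j/k$ and $x'=j'/k$. Extend $y$ to an infinite sequence with fresh uniform signs, which cannot increase the distance. Given $(m,D,W)$, the signs are then independent, with mean $\beta$ in the window $\{D+1,\dots,D+W\}$ and mean 0 elsewhere. Define

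$$I=\{\lceil mx\rceil+k^2+1,\dots,\lceil mx\rceil+2k^2\},\qquad g(m,y)=\sin\Big(\frac1k\sum_{i\in I}y_i\Big).$$

If the window contains exactly $n$ points of $I$, then

$$\mathbb E[g\mid m,D,W]=\cos(1/k)^{k^2-n}\ \mathrm{Im}\Big[\big(\cos(1/k)+\mathrm i\beta\sin(1/k)\big)^n\Big].$$

The argument $\varphi=\arctan(\beta\tan(1/k))$ satisfies $0.09\le k^2\varphi\le0.11$. Hence this conditional expectation is always nonnegative, and it vanishes for $n=0$. For $n=k^2$ it is at least $\cos(1/k)^{k^2}\sin(0.09)\ge\frac12\sin(0.09)\ge1/25$.

Under $P_j$, the window contains $I$ as soon as $|D-mx|\le k^2$ and $W\ge4k^2$. The first condition fails with probability at most $1/8$, by (2). The second fails with probability at most $4k^2(1-r)=4/25$. Therefore $\mathbb E_{P_j}g\ge1/50$.

Under $P_{j'}$, if the window meets $I$, then

$$m/k\le|mx-mx'|\le\Xi:=|D-mx'|+W+3k^2.$$

By (2), $\mathbb E\,\Xi\le29k^2$. Each value of $m$ has probability at most $2k^{-4}$. Hence

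$$\mathbb E_{P_{j'}}g\le\Pr[\Xi>k^{5/2}]+\Pr[m\le k^{7/2}]\le\frac{29}{\sqrt k}+\frac3{\sqrt k}\le\frac1{100}.$$

Since $|g|\le1$, we get $2d(P_j,P_{j'})\ge1/50-1/100$. ∎

### 4.2. Lower Bound for a Given Grammar

We now combine $t=2^h$ hard components, where $h\geq0$. Let $R,P_1,\dots,P_k$ be any distributions on strings and let $\eta=800\varepsilon\le1$. For $\pi:\{0,1\}^h\to\{1,\dots,k\}$, let $p_\pi$ be the law of the string $u1w$ generated as follows. The tag $u$ is uniform on $\{0,1\}^h$. Then $w$ is drawn from $P_{\pi(u)}$ with probability $\eta$, and from $R$ otherwise.

A *revealing example* consists of the tag $u$, of which branch was taken, and of the value $\pi(u)$ if the first branch was taken.

**Lemma 7.** *Suppose that $k\ge256$, that $\chi^2(P_j\|R)\le3$ for all $j$, and that $d(P_j,P_{j'})\ge1/200$ for all $j\ne j'$. If a learner estimates every $p_\pi$ within $\varepsilon$ with probability at least $3/4$, from $N$ sentences and $N'$ revealing examples, all independent, then*

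$$3N\eta^2+N'\eta\log k\ge\frac{t\log k}{16}.$$

*Proof.* A given $\pi$ is within Hamming distance $t/2$ of at most $2^tk^{t/2}$ maps. A greedy choice therefore gives $M\ge(\sqrt k/2)^t\ge k^{t/4}\ge4$ maps, any two of which differ on more than $t/2$ tags. For two such maps,

$$d(p_\pi,p_{\pi'})=\frac\eta t\sum_ud(P_{\pi(u)},P_{\pi'(u)})>\frac\eta{400}=2\varepsilon.$$

The learner thus yields a test that recognizes each of them with probability at least $3/4$.

Let $p_0$ be the law of $u1w$ with $w\sim R$. Then

$$\mathrm{KL}(p_\pi\|p_0)\le\chi^2(p_\pi\|p_0)=\frac{\eta^2}t\sum_u\chi^2(P_{\pi(u)}\|R)\le3\eta^2.$$

For a revealing example, take as reference the law in which $\pi(u)$ is replaced by a uniform element of $\{1,\dots,k\}$. The divergence from this reference is $\eta\log k$. Divergences add over independent examples, so (F5) gives

$$3N\eta^2+N'\eta\log k\ge\tfrac34\log M-\log2\ge\tfrac14\log M\geq \frac{t\log k}{16}.\qquad∎$$

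**Theorem 5.** *For every $s\ge44$ there is a strict linear grammar $G_s$ over $\{0,1\}$, of size at most $s$, with the following property. Let $L\ge C\log s$ and $\varepsilon\le1/800$. Suppose that a learner receives $N$ sentences and $N'$ independent parse trees, and estimates $p_\theta$ within $\varepsilon$ with probability at least $3/4$ for every consistent $\theta$ of mean length at most $L$. Then*

$$N\ge c\,\frac{s\log L}{\varepsilon^2}\qquad\text{or}\qquad N'\ge c\,\frac s\varepsilon.$$

*If the targets must also satisfy $\mathbb E\,a_{G_s}(w)\le K$, where $K\ge C$, the same holds with $\log\min(L,K)$ in place of $\log L$.*

*Proof.* Let $t=2^h$ be the largest power of two such that $26t+18\le s$. Then $t\ge s/70$. The grammar $G_s$ has start symbol $T_\lambda$ and the rules

$$T_u\to0T_{u0}\ [1/2]\mid1T_{u1}\ [1/2]\quad(|u|<h),\qquad T_u\to1X_u\ [\eta]\mid1X'\ [1-\eta]\quad(|u|=h).$$

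Each $X_u$ has its own copy of the four rules of $X$. The nonterminals $X'$, $Y$ and $Z$ are shared. The size is $26t+18$, and the rules depend on neither $L$ nor $\varepsilon$.

Let $k=\lfloor(L/6)^{1/4}\rfloor$, which is at least $k_0$ when $C$ is large enough. If $X_u$ receives the parameter $x=\pi(u)/k$, the grammar generates $p_\pi$. By (2), the mean length is at most $h+3k^4\le L$.

A parse tree can be simulated from a revealing example without any other knowledge of $\pi$. Lemmas 5, 6 and 7 therefore give

$$N\ge \frac{t\log k}{96\eta^2}\qquad\text{or}\qquad N'\ge \frac{t}{32\eta},$$

which is the first claim.

For the second claim, note that a sentence determines $u$, $m$ and $y$. It has one parse through $X'$, and the rule counts of a parse through $X_u$ are determined by $(D,W)$. Hence $a_{G_s}\le1+(|y|+1)^2$. Now $|y|$ is at most $m+W+F$, a sum of geometric variables with means at most $k^4$, so $\mathbb E\,a_{G_s}\le Ck^8$. It suffices to replace $k$ by $\min\{k,\lfloor cK^{1/8}\rfloor\}$. ∎

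This theorem has several consequences.

- The grammar $G_{44}$ has 14 rules, and no finite sample size suffices to learn $\mathcal P(G_{44})$ to accuracy $1/800$ without a bound on the length.
- Theorem 3 is optimal up to its $\log\log(1/\varepsilon)$ term. The number of parse trees in Theorem 4 is optimal up to a factor $\log(1/\varepsilon)$ at constant confidence.
- For $N\ge Cs\log L$, take $\varepsilon=c\sqrt{s\log L/N}$ and apply Pinsker's inequality. Every learner then has log-loss excess risk at least $cs\log L/N$ on some target. This matches Proposition 2 when $N$ is at most polynomial in $L$.
- The rules of $G_s$ write on a left tape and a right tape, and the sentence determines both tapes. So the lower bound also holds for pair hidden Markov models.

### 4.3. Lower Bound for an Unknown Grammar

When the rules are unknown, each of them can also hide the name of a nonterminal.

**Lemma 8.** *If $s\ge C$, $L\ge C\log s$ and $\varepsilon\le1/800$, then $N(\mathcal P_s,L,\varepsilon,1/4)\ge cs\log s/\varepsilon^2$.*

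*Proof.* Let $t=2^h\ge512$ and let $R$ be uniform on $\{0,1\}^h$. For each of the $k=t-1$ nonzero vectors $a\in\{0,1\}^h$, let $P_a$ be uniform on $\{y:a\cdot y=0 \bmod 2\}$. Then $\chi^2(P_a\|R)=1$, and $d(P_a,P_{a'})=1/2$ for $a\ne a'$.

One set of rules generates all these distributions. Let $U_0\to\lambda$ and $U_i\to0U_{i-1}\mid1U_{i-1}$ for $1\le i\le h$. For a nonzero binary word $a=a_1a'$ of length at most $h$ and a bit $z$, let

$$H_{a,z}\to0H_{a',z}\mid1H_{a',z\oplus a_1}\ \text{ if }a'\text{ contains a }1,\qquad H_{a,z}\to zU_{|a'|}\ \text{ otherwise}.$$

Give equal weights to the rules of each nonterminal. By induction on $|a|$, $H_{a,z}$ generates a uniform word $y$ of length $|a|$ with $a\cdot y=z \bmod 2$.

Add the tag rules of Theorem 5 for $|u|<h$, and the rules $T_u\to1H_{\pi(u),0}\ [\eta]\mid1U_h\ [1-\eta]$ for $|u|=h$. The resulting grammar generates $p_\pi$. It has size at most $43t$, and its sentences have length $2h+1$. Choose the largest $t$ with $43t\le s$ and apply Lemma 7 with $N'=0$. ∎

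The upper and lower bounds now meet.

**Theorem 6.** *There is a universal constant $C$ such that, for every alphabet with at least two letters and all $s\ge C$, $L\ge C\log s$, $\varepsilon\le1/800$ and $\delta\le1/4$,*

$$N(\mathcal P_s,L,\varepsilon,\delta)=\Theta\left(\frac{s\log(sL)+\log(1/\delta)}{\varepsilon^2}\right)$$

*and*

$$\max_GN(\mathcal P(G),L,\varepsilon,\delta)=\Theta\left(\frac{s\log L+\log(1/\delta)}{\varepsilon^2}\right),$$

*where the maximum is over the strict grammars of size at most $s$. The implied constants are universal.*

*Proof.* The upper bounds are cases 3 and 1 of Theorem 2. Theorem 5 with $N'=0$ gives the lower bound $cs\log L/\varepsilon^2$ for both quantities. Lemma 8 gives $cs\log s/\varepsilon^2$ for the first.

For the confidence term, take one of the weight vectors used for $G_s$, with $\pi$ constant. Change the weight of the first rule of the start symbol to $1/2+2\varepsilon$ or to $1/2-2\varepsilon$, and give the remaining weight to the second rule. The two resulting distributions have mean length at most $L$, distance $4\varepsilon$, and Kullback–Leibler divergence at most $C\varepsilon^2$.

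By the Bretagnolle–Huber inequality (see Tsybakov, 2009), the two error probabilities of any test between them sum to at least $\frac12e^{-CN\varepsilon^2}$. Hence $N\ge c\log(1/(4\delta))/\varepsilon^2$. Averaging the lower bounds completes the proof. ∎

## 5. Conclusion

We have determined, up to universal constants, the number of raw sentences needed to learn a PCFG as a function of its size, its mean sentence length, the accuracy and the confidence. In the worst case, each rule costs a factor $\log L$, even for linear grammars over two letters. For known rules, this cost comes from ambiguity, and about $s/\varepsilon$ parsed sentences remove it.

One question left open concerns grammars measured by their number $n$ of nonterminals instead of their size. The grammar $G_s$ can be put in Chomsky normal form with $O(s)$ nonterminals, by adding rules of weight one. For grammars in that form over a fixed alphabet, our bounds therefore place the coefficient of $\varepsilon^{-2}\log L$ between $n$ and $n^3$, up to constants. A second question is whether the $\log\log(1/\varepsilon)$ term of Theorem 3 and the $\log(1/\varepsilon)$ factors of Theorem 4 can be removed.

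## References

Abe, N. and Warmuth, M. K. On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning*, 9, 1992.

Ashtiani, H., Ben-David, S., Harvey, N. J. A., Liaw, C., Mehrabian, A., and Plan, Y. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *Journal of the ACM*, 67(6), 2020.

Balle, B. and Mohri, M. Generalization bounds for learning weighted automata. *Theoretical Computer Science*, 716, 2018.

Bartlett, P. L., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10(8), 1998.

Cohen, S. B. and Smith, N. A. Empirical risk minimization for probabilistic grammars: sample complexity and hardness of learning. *Computational Linguistics*, 38(3), 2012.

Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.

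Dudley, R. M. Central limit theorems for empirical measures. *Annals of Probability*, 6(6), 1978.

Durbin, R., Eddy, S., Krogh, A., and Mitchison, G. *Biological Sequence Analysis*. Cambridge University Press, 1998.

Goldberg, P. W. and Jerrum, M. R. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2), 1995.

Horning, J. J. *A Study of Grammatical Inference*. PhD thesis, Stanford University, 1969.

Hsu, D., Kakade, S. M., and Liang, P. Identifiability and unmixing of latent parse trees. In *NIPS*, 2012.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. E., and Sellie, L. On the learnability of discrete distributions. In *STOC*, 1994.

Li, Y., Long, P. M., and Srinivasan, A. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62(3), 2001.

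Stolcke, A. An efficient probabilistic context-free parsing algorithm that computes prefix probabilities. *Computational Linguistics*, 21(2), 1995.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27(5), 1999.

Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2), 1985.
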